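# Batching compatible jobs before the number of machines is known

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jobs are grouped into batches, which are cliques of a compatibility graph and last as long as their longest job. The batches are then scheduled on identical machines to minimize the makespan. We ask how much is lost when the batches must be formed before the number of machines is known. Without setup times, every instance has one batching that is within a factor $\sqrt[3]{4}\approx1.587$ of the optimum for all numbers of machines at once. This constant is best possible when the batch capacity is unbounded. For capacity two and an arbitrary common setup time between successive batches, the best possible constant is $2$. It is attained in $O(n^3)$ time by one maximum weighted matching followed by the LPT rule.

**Keywords:** batch scheduling, makespan, compatibility graph, robustness, matching

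## 1. Introduction

Scheduling on batch machines involves two decisions: which jobs go together, and which machine processes each group. These decisions are often taken at different times. Loads may be assembled in advance, while the number of available ovens becomes known only when processing starts.

We use the max-batch model of Bouakaz and Boudhar [1]. There are $n$ jobs with processing times $p_j>0$, and they are the vertices of a compatibility graph $G=(V,E)$. A *batching* is a partition of $V$ into cliques of at most $b$ jobs, called batches. The *length* of a batch is the largest processing time in it. Successive batches on a machine are separated by a setup time $s\ge0$, so a machine with $q\geq1$ batches finishes at their total length plus $(q-1)s$.

Let $C_m(B)$ be the minimum makespan of a batching $B$ on $m$ identical machines, and let $OPT_m=\min_B C_m(B)$. We call $B$ *$\rho$-robust* if
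$$C_m(B)\le\rho\,OPT_m\qquad\text{for every }m\ge1 .$$

Most algorithms in [1] start from a matching that does not depend on $m$. This raises the question studied here: **how good can a batching be if it ignores the number of machines?** We obtain three exact answers.

- If $s=0$ and only two values of $m$ are possible, the best guarantee is $\sqrt2$, for every $b\ge2$ (Theorem 1).
- If $s=0$, a $\sqrt[3]{4}$-robust batching always exists (Theorem 2). For unbounded capacity no smaller constant is possible, even with only three possible values of $m$ (Theorem 3).
- If $b=2$ and $s$ is arbitrary, which is the setting of [1], a $2$-robust batching can be found in $O(n^3)$ time. No smaller constant holds for all $s$ (Theorem 4). The matching used in [1] has no constant guarantee.

Section 2 reviews related work. Section 3 treats the problem without setup times, and Section 4 treats capacity two with setup times. Section 5 concludes.

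## 2. Literature review

For a single machine, Boudhar and Finke [2] studied general compatibility graphs and solved the case $b=2$ by weighted matching. Interval graphs were treated in [3]. For unbounded capacity, the problem is a weighted coloring problem on the complement of $G$ [4].

For several machines and a complete graph, our question has a trivial answer. Filling the batches in non-increasing order of processing times, as in [5], makes the $i$-th longest batch as short as possible for every $i$. For general graphs and $b=2$, Bouakaz and Boudhar [1] added setup times and solved the one-machine problem with the edge weights $\min\{p_i,p_j\}+s$. They also studied special cases on several machines, and proposed two heuristics without worst-case bounds. When $s=0$, Graham's list scheduling argument [6] shows that an optimal one-machine batching is $2$-robust. We know of no better earlier bound.

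Scheduling for an unknown number of machines was introduced by Stein and Zhong [7]. In their model, jobs are put into a limited number of bags, the length of a bag is the *sum* of its processing times, and there are no compatibility constraints. They gave a lower bound of $4/3$ and a $(5/3+\varepsilon)$-robust algorithm. Eberle et al. [8] found the exact constants for equal and for infinitesimal jobs, and total completion time was studied in [9]. We borrow the robustness measure from this work. Its bounds do not transfer, since grouping jobs saves no processing time in that model.

The idea of obtaining a robust matching by changing the weights is due to Hassin and Rubinstein [10]. They showed that, for every $k$, the $k$ heaviest edges of a maximum matching for the squared weights have at least $1/\sqrt2$ of the best weight achievable with at most $k$ edges. Our objective and our weights are different.

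## 3. Robustness results without setup times

In this section $s=0$, except in Lemma 2, and the processing times are scaled so that $\max_j p_j=1$. Thus $OPT_m\ge1$, with equality for $m\ge n$. The LPT rule takes the batches in non-increasing order of length and puts each on the first available machine. We begin with three standard packing facts.

**Lemma 1.** *Let $B$ be a list of batches of length at most $1$ and of total length $W$.*

*(a) If the batches longer than $t$ can be scheduled on $m$ machines within $U$, and $W/m+t\le U$, then $C_m(B)\le U$. In particular, $C_m(B)\le W/m+1$.*

*(b) $C_m(B)\le\max\{2,\,3W/(2m)\}$.*

*(c) If all lengths are at most $c$ and $W\le jc/2$ for an integer $j\ge2$, then $B$ can be split into at most $j-1$ groups, each of total length at most $c$.*

*Proof.* (a) Add each remaining batch to a least loaded machine. It starts by time $W/m$.

(b) Apply LPT. A batch that finishes last starts at a time $t\le W/m$. If at most one batch precedes it on its machine, it finishes by time $2$. Otherwise its length is at most $t/2$.

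(c) Take a splitting with the least number $j'$ of groups. Any two groups have total length greater than $c$. Hence $j'\ge j$ would give $W>jc/2$. ∎

### 3.1. Case of two possible numbers of machines

For $0<x<1$, let $\Pi(r,x)$ be the path on $4r$ jobs whose processing times repeat the pattern $x,1,1,x$. For every $b\ge2$, its batchings correspond to its matchings. The unique perfect matching gives $2r$ batches of length $1$, and every other matching gives at least $2r+1$ batches. The edges outside the perfect matching form the *shifted* matching, which gives $r$ batches of length $1$ and $r+1$ batches of length $x$.

**Lemma 2.** *Let $b\ge2$ and $0\le s<2$. There is an instance with setup time $s$ in which every batching $B$ has $C_m(B)\ge\sqrt{2+s}\;OPT_m$ for $m=5$ or $m=6$.*

*Proof.* Take $\Pi(3,x)$ with $2x+s=\sqrt{2+s}$, so that $0<x<1$. The perfect matching gives $OPT_6=1$, and the shifted matching gives $OPT_5\le2x+s$. The perfect matching has $C_5=2+s$. Every other matching has $C_6\ge2x+s$. ∎

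**Theorem 1.** *Let $s=0$. For any two numbers of machines $m<m'$, some batching is within a factor $\sqrt2$ of the optimum for both. For every $b\ge2$, the constant $\sqrt2$ is best possible.*

*Proof.* Let $A$ and $A'$ be optimal for $m$ and $m'$ machines. Put $j=\lceil m'/m\rceil$ and $c=\sqrt2\,OPT_{m'}$. Merging machines gives $C_m(A')\le j\,OPT_{m'}$. So if $A'$ is not the required batching, then $OPT_m<jc/2$.

By Lemma 1(c), each of the $m$ machines of $A$ then splits into at most $j-1<m'/m$ groups of length at most $c$. Hence $C_{m'}(A)\le c$, and $A$ is the required batching. The lower bound is Lemma 2 with $s=0$. ∎

### 3.2. Case of an arbitrary number of machines

Put $a=\sqrt[3]{2}$ and $\rho=a^2=\sqrt[3]{4}$. We use
$$a\rho=2,\qquad \tfrac54<a<\tfrac43,\qquad \tfrac{19}{12}<\rho<\tfrac53 .$$
Since $a>5/4$,
$$t+1<a\left(t+\tfrac12\right)\qquad\text{for }t\ge\tfrac32. \tag{1}$$

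Before stating the theorem, we define a function that bounds the cost of dividing the number of machines by $t>1$:
$$\varphi(t)=\begin{cases}3/2&\text{if }1<t\le4/3,\\ 5t/4&\text{if }4/3<t\le3/2,\\ \min\{\lceil t\rceil,\ t+1/2\}&\text{if }t>3/2.\end{cases}$$
This function is non-decreasing, and $\varphi(t)\le\min\{\lceil t\rceil,t+1/2\}$ for all $t>1$. For $t>4/3$ we also have $\varphi(t)\le5t/4$, except on the interval $(3/2,8/5)$, where $\varphi(t)=2$.

**Theorem 2.** *If $s=0$, every instance has a $\sqrt[3]{4}$-robust batching, whatever the graph and the capacity.*

*Proof.* Let $k$ be the least integer with $OPT_k\le a$. Call a batching $B$ *safe* if
$$C_k(B)\le\rho\qquad\text{and}\qquad C_m(B)\le\max\{2,\ a\varphi(k/m)\}\quad\text{for all }m<k .$$
We show that a safe batching of minimum total length is $\rho$-robust. This requires two lemmas.

**Lemma 3.** *If $C_h(B)\le T$ with $T\ge a$, then $C_m(B)\le\max\{2,\,T\varphi(h/m)\}$ for all $m<h$.*

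*Proof.* Put $t=h/m$ and start from a schedule on $h$ machines within $T$.

**Case 1: $t\le3/2$.** Let $g=3$ if $t\le4/3$, and $g=2$ otherwise. Then $(g+1)(h-m)\le h$, so we can choose $h-m$ disjoint sets of $g+1$ machines. Put $c=2T/(g+1)$. Since $T+c\le T\varphi(t)$, it suffices to reschedule each set on $g$ machines within $\max\{2,T+c\}$.

If one machine of the set has no batch longer than $c$, Lemma 1(c) splits its batches into at most $g$ groups of length at most $c$. We add one group to each of the other machines.

Otherwise, choose two machines of the set and take a batch longer than $c$ from each. These two batches share one machine, within time $2$. Each of the two remainders has length less than $T-c$. For $g=3$ we have $T-c=c$, and we add one remainder to each of the other two machines. For $g=2$ we have $2(T-c)=c$, and we add both to the third machine.

**Case 2: $t>3/2$.** Merging machines gives $C_m(B)\le\lceil t\rceil T$. Moreover, at most $h$ batches are longer than $T/2$. Spread evenly over $m$ machines, they finish by $\lceil t\rceil$, which is less than $T(t+1/2)$ by (1). The average load is at most $tT$, so Lemma 1(a) gives $C_m(B)\le T(t+1/2)$. ∎

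In particular, an optimal batching for $k$ machines is safe.

**Lemma 4.** *Let $h$ be a positive integer with $\lambda=k/h>4/3$. If $C_h(B)\le\varphi(\lambda)/a$, then $B$ is safe.*

*Proof.* Put $T=\varphi(\lambda)/a$, and fix a schedule of $B$ on $h$ machines within $T$. We have $T>a$, because $\varphi(\lambda)>5/3>\rho$.

Since $T\le\lceil\lambda\rceil\rho/2$, Lemma 1(c) splits each machine into at most $\lceil\lambda\rceil-1<\lambda$ groups of length at most $\rho$. Hence $C_k(B)\le\rho$.

Now let $m<k$, $\nu=k/m$ and $j=\lceil\nu\rceil$. We must prove $C_m(B)\le\max\{2,a\varphi(\nu)\}$.

**Case 1: $m<h$.** Put $\mu=h/m$, so that $\nu=\lambda\mu$. By Lemma 3, it suffices to show
$$\varphi(\lambda)\varphi(\mu)\le\rho\,\varphi(\nu).$$
For $\mu\le4/3$ this follows from $3/2<\rho$ and monotonicity. So let $\mu>4/3$, in which case $\varphi(\nu)=\min\{j,\nu+1/2\}$. Since $\lambda+\mu\le\nu+1$,
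$$\varphi(\lambda)\varphi(\mu)\le\left(\lambda+\tfrac12\right)\left(\mu+\tfrac12\right)\le\tfrac32\left(\nu+\tfrac12\right).$$
It remains to bound the product by $\rho j$.

If neither $\lambda$ nor $\mu$ lies in $(3/2,8/5)$, the product is at most $25\nu/16<\rho j$. Otherwise, by symmetry, let $\mu$ lie in this interval. Then $\varphi(\mu)=2$, $j\ge3$ and $\lambda<2j/3$. For $j=3$, the product is at most $4<3\rho$. For $j\ge4$, it is at most $4j/3+1\le19j/12<\rho j$.

**Case 2: $m\ge h$.** Since $C_m(B)\le T$, we may assume
$$T>\max\{2,\ a\varphi(\nu)\}. \tag{2}$$
Then $\varphi(\lambda)>2$, so $\lambda>2$. The average load $w$ of $B$ on $m$ machines therefore satisfies
$$w\le\frac{hT}{m}\le\frac\nu a\left(1+\frac1{2\lambda}\right)<\nu. \tag{3}$$

If $\nu\le3/2$, Lemma 1(b) gives $C_m(B)\le\max\{2,3\nu/2\}\le\max\{2,a\varphi(\nu)\}$.

If $\nu>3/2$, Lemma 1(a) and (1) give $C_m(B)\le w+1<a(\nu+1/2)$. So we may assume $\varphi(\nu)=j$, and we must prove $C_m(B)\le aj$. By (2), $\lceil\lambda\rceil\ge\varphi(\lambda)>\rho j$.

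**Case 2.1: $j\ge4$.** Here $w+1<j+1<aj$.

**Case 2.2: $j=3$.** Here $\lambda>4$, so (3) gives $w<2.7$. Hence $w+1<3a$.

**Case 2.3: $j=2$.** Here $\lambda>3$, so (3) gives $w<7/(3a)<3a/2$. By Lemma 1(a), it suffices to schedule the batches longer than $a/2$ within $2a$.

We give these batches weights, using three options. Any batch may have weight $1/2$. A batch of length at most $2a/3$ may have weight $1/3$. A triple of total length at most $2a$ may have joint weight $1$.

If the total weight is $\omega$, then $\lceil\omega\rceil$ machines suffice. Indeed, give each triple its own machine, group the halves in twos, and group the thirds in threes. What remains is either at most two batches, which fit on one machine, or three batches of total weight $7/6$, which fit on two.

Since $h\lambda/2=k/2\le m$, it is enough to find weights of total at most $\lambda/2$ on each of the $h$ original machines. Let such a machine have $q$ batches longer than $a/2$.

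- If $q\le\lambda$, give each of them weight $1/2$.
- If $\lambda<q=\lceil\lambda\rceil$, then $q\ge4$ and the load is at most $q/a$. The three shortest of the $q$ batches have total length at most $3/a<2a$. Using them as a triple gives weight $(q-1)/2<\lambda/2$.
- If $q\ge\lceil\lambda\rceil+1$, let $u$ of these batches be longer than $2a/3$, and put $v=q-u$. Then
$$u+v-1\ge\varphi(\lambda)=aT\ge\frac{2\rho}3u+\frac\rho2v\ge u+\frac{19}{24}v .$$
Hence $v\ge5$, and $\lambda\ge\varphi(\lambda)-1/2\ge u+2v/3$. The weight $u/2+v/3$ is thus at most $\lambda/2$.

This proves Lemma 4. ∎

We return to the theorem. Let $B^*$ be a safe batching of minimum total length. For $m\ge k$ we have $C_m(B^*)\le\rho\le\rho\,OPT_m$.

Suppose that $C_h(B^*)>\rho\,OPT_h$ for some $h<k$. Since $OPT_h>a$ and $B^*$ is safe,
$$2<\rho\,OPT_h<C_h(B^*)\le a\varphi(k/h).$$
It follows that $k/h>4/3$ and $OPT_h<\varphi(k/h)/a$. By Lemma 4, an optimal batching for $h$ machines is safe. The total length of $B^*$ is therefore at most $h\,OPT_h$. Lemma 1(b) now gives
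$$C_h(B^*)\le\max\{2,\tfrac32OPT_h\}<\rho\,OPT_h,$$
a contradiction. ∎

The proof does not use the graph. It applies to any finite nonempty family of lists whose longest items have the same length, with $OPT_m$ taken over that family. This covers job sizes and other restrictions on the contents of a batch. It also gives an algorithmic form of the theorem.

**Corollary 1.** *Let $s=0$. Suppose that a class of instances has a polynomial $\gamma$-approximation algorithm when $m$ is part of the input. Then, for every fixed $\varepsilon>0$, a $(1+\varepsilon)\sqrt[3]{4}\,\gamma$-robust batching can be found for this class in polynomial time.*

*Proof.* Run the algorithm for $m=1,\dots,n$, obtaining batchings $B_m$ and makespans $Z_m$. Applied to the family $\{B_1,\dots,B_n\}$, Theorem 2 gives an index $i$ with $C_m(B_i)\le\rho Z_m$ for all $m\le n$.

For fixed $\varepsilon$, the makespan problem on identical machines can be approximated within $1+\varepsilon$ in polynomial time [11]. Estimate every $C_m(B_i)$ in this way, and choose the $i$ whose largest estimated ratio to $Z_m$ is smallest. For $m>n$, every batching is optimal. ∎

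**Theorem 3.** *Let $s=0$, $N\ge5$ and $b\ge N$. There is an instance with three processing times in which every batching $B$ satisfies*
$$C_m(B)\ge\frac{\rho N-4}{N+a}\,OPT_m\qquad\text{for some }m\in\{1,N-1,N\}.$$
*Hence $\sqrt[3]{4}$ is best possible for unbounded capacity.*

*Proof.* For $1\le i\le N$ and $1\le j\le N-4$, create jobs $x_i$, $y_{ij}$ and $z_i$, with processing times $1$, $1/a$ and $a-1/a$ respectively. Row $i$ consists of $x_i$, $z_i$ and all $y_{ij}$. Column $0$ consists of all $x_i$, and column $j\ge1$ of all $y_{ij}$. Two jobs are compatible exactly when they share a row or a column. Every clique then lies within one row or one column.

Three batchings bound the optima.

- The rows give $OPT_N=1$.
- Column $0$, together with the rows without their jobs $x_i$, gives $OPT_1\le1+N/a$.
- The columns, together with the singletons $z_i$, give $OPT_{N-1}\le a$. Column $0$ is alone on a machine, each other column shares a machine with one $z_i$, and the last four $z_i$ use two machines.

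Now let $B$ be any batching.

**Case 1: every row contains a batch of length at least $1/a$.** If $B$ has more than $N$ batches of length at least $1/a$, then $C_N(B)\ge2/a=\rho\,OPT_N$. Otherwise it has exactly $N$, one in each row, and the one in row $i$ must contain $x_i$. Then $C_{N-1}(B)\ge2\ge\rho\,OPT_{N-1}$.

**Case 2: some row $i$ contains no such batch.** For each $j$, the batch of $y_{ij}$ lies in column $j$. The jobs $z_1,\dots,z_N$ lie in $N$ further batches. Hence
$$C_1(B)\ge\frac{N-4}a+N\left(a-\frac1a\right)=\frac{\rho N-4}{a}\ge\frac{\rho N-4}{N+a}\,OPT_1 .\qquad∎$$

## 4. A robust algorithm for capacity two with setup times

In this section $b=2$ and $s\ge0$ is arbitrary. We first examine the matching that is optimal on one machine, from which heuristic H1 of [1] starts.

**Proposition 1.** *There is no constant $\gamma$ such that a maximum weighted matching for the weights $\min\{p_i,p_j\}+s$ always gives a $\gamma$-robust batching.*

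*Proof.* Take $\Pi(r,1/2)$ with $r>1+2s$. The perfect matching has weight $r+2rs$. The shifted matching is heavier by $(r-1)/2-s>0$. So every maximum weighted matching gives at least $2r+1$ batches and has $C_{2r}\ge1+s$, whereas $OPT_{2r}=1$. ∎

In this example, a saving in length is bought with one extra batch, which then costs a whole setup. Algorithm 1 limits such exchanges by giving the same value to all jobs whose processing time is within $s/2$ of the largest one.

**Algorithm 1**

*Input:* $G=(V,E)$, $p_j$, $s$. *Result:* a batching $B$.

1. Let $P=\max_jp_j$. Call job $j$ *long* if $p_j>P-s/2$, and *short* otherwise.
2. If $s\le2P/3$, set $f_j=P+3s/2$ for long jobs and $f_j=p_j+s$ for short jobs. Otherwise, set $f_j=5$ for long jobs and $f_j=3$ for short jobs.
3. Find a maximum weighted matching for the edge weights $\min\{f_i,f_j\}$.
4. Return the matched pairs and the unmatched single jobs as batches.

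A maximum weighted matching can be found in $O(n^3)$ time [12], and this dominates the running time.

**Theorem 4.** *Let $b=2$ and $s\ge0$. For every $m$, LPT applied to the batching of Algorithm 1 gives makespan at most $2\,OPT_m$. For every $\gamma<2$, some instance with $b=2$ and a setup time has no $\gamma$-robust batching.*

*Proof.* The second statement follows from Lemma 2 as $s$ tends to $2$.

For the first, scale time so that $P+s/2=1$. Define the *size* of a job or batch as its processing time or length plus $s$. All sizes lie in $(s,L]$, where $L=1+s/2<2$. A job or batch is long when its size exceeds $1$. The *load* of a machine is the total size of its batches, so a nonempty machine finishes at its load minus $s$.

Fix $m$ and an optimal schedule, with batching $A$. We use the following notation.

- $D=OPT_m+s\ge L$ is the largest load in this schedule.
- $U=2D-s\ge2$ is the load that LPT must not exceed.
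- $\alpha,\alpha'$ are the numbers of long and short batches of $A$, and $\beta,\beta'$ those of $B$.
- $\ell_j$ is the size of job $j$, and $\ell(A),\ell(B)$ are the total sizes of the batches.
- $f(A),f(B)$ are the total values, where the value of a batch is the largest $f_j$ in it.

Within a batch, a job of largest size has the largest value. Pairing $i$ and $j$ saves $\min\{f_i,f_j\}$ in total value. So, as in [1, 2], $B$ minimizes $f$ over all batchings. Since a batch holds at most two jobs, $\beta\ge\alpha/2$.

Suppose that LPT exceeds $U$. Let $x$ be the size of the first batch that causes this, and let $S$ be the partial schedule just before it is placed. Every machine of $S$ has load greater than $U-x>0$, and all sizes in $S$ are at least $x$. Write $N_x$ for the number of batches of size at least $x$. Counting the jobs of size at least $x$ gives
$$N_x(B)\le2N_x(A). \tag{4}$$

We use two facts repeatedly.

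**(F1)** *Every machine of $S$ holds a long batch or at least two batches.* Indeed, a single short batch would force $x\le1$, and the two sizes would add up to at most $2\le U$.

**(F2)** *If $D\ge1+s$ or $x\le1-s/2$, every machine of $S$ holds at least two batches and has load greater than $3D/2-s$.* Either condition gives $L+x\le U$, which proves the first claim. Then $N_x(B)>2m$, so $N_x(A)>m$ by (4). Hence $x\le D/2$, which proves the second claim.

**Case 1: $s\le1/2$.** This is the first alternative of Step 2. A long batch has value $K=1+s=L+s/2$, and the value of a short batch is its size.

**Case 1.1: $D<1+s$.** Each long batch of $A$ is alone on its machine, so
$$f(A)\le\alpha K+(m-\alpha)D\le mK .$$
If $x>1-s/2$, then $2x>2-s\ge K$. By (F1), every machine of $S$ has value at least $K$. Counting also the batch of size $x$, we get $f(B)>mK$, a contradiction.

If $x\le1-s/2$, then (F2) and $\beta\ge\alpha/2$ give
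$$f(B)\ge\ell(B)+\frac{\beta s}2>\alpha\left(\frac{3D}2-\frac{3s}4\right)+(m-\alpha)\left(\frac{3D}2-s\right).$$
Since $D\ge1+s/2$, the first bracket is at least $3/2\ge K$ and the second is at least $D$. So $f(B)>f(A)$, a contradiction.

**Case 1.2: $D\ge1+s$.** For a long job put $d_j=L-\ell_j\in[0,s/2]$. The value of a long batch exceeds its size by $s/2+d_j$, where $j$ is its largest job. This excess is at least the sum of $d_i$ over the long jobs $i$ of the batch. Therefore
$$f(B)-\ell(B)\ge\sum_{j\text{ long}}d_j\ge f(A)-\ell(A)-\frac{\alpha s}2,$$
and so $\ell(B)\le\ell(A)+\alpha s/2$.

If a machine of $A$ has $q$ long batches, then $D\ge(q+2)s$. For $q\le1$ this follows from $D\ge1+s\ge3s$, and for $q\ge2$ from $D\ge q\ge(q+2)/2$. The machine thus contributes at most $D+qs/2\le3D/2-s$ to $\ell(A)+\alpha s/2$. Hence $\ell(B)\le m(3D/2-s)$, contradicting (F2).

**Case 2: $1/2<s<1$.** The values are now $5$ and $3$. We first prove
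$$2\beta+\beta'\le2\alpha+\alpha', \tag{5}$$
$$\tfrac32\beta+\beta'\le\tfrac32\alpha+\alpha'. \tag{6}$$

Consider a connected component of the union of the two matchings. On it, let $\delta$ be the number of batches of $B$ minus that of $A$, and let $\Delta$ be the same difference for long batches. The component is a path or an even cycle, so $|\delta|\le1$. Replacing $B$ by $A$ on the component cannot decrease $f$, so $3\delta+2\Delta\le0$.

For $\delta=1,0,-1$, this gives $\Delta\le-2,0,1$ respectively. In each case $\delta+\Delta\le0$ and $\delta+\Delta/2\le0$. Summing over the components proves (5) and (6).

Let $c(\ell)=3/2$ for $\ell>1$, and $c(\ell)=1$ otherwise. For $\theta\ge0$ and any function $g\ge0$, inequality (6) gives
$$\sum_{\ell\in B}\bigl(\theta c(\ell)+g(\ell)\bigr)\le\theta\sum_{\ell\in A}c(\ell)+\sum_{j\in V}g(\ell_j), \tag{7}$$
where the first two sums run over the sizes of the batches.

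**Case 2.1: $D<1+s$.** Since $1+s<3s$, a machine of $A$ holds one long batch alone, or at most two short batches. So $2\alpha+\alpha'\le2m$. But (F1) gives $2\beta+\beta'>2m$, contradicting (5).

**Case 2.2: $1+s\le D\le1+2s$.** Here $2s<D<4s$. Apply (7) with $\theta=1$ and
$$g(\ell)=\tfrac12\,\mathbf 1[D/2<\ell\le1]+\tfrac12\,\mathbf 1[\ell>D-s].$$
The quantity $c(\ell)+g(\ell)$ is always at least $1$. It is at least $3/2$ if $\ell>D/2$, and at least $2$ if $\ell>D-s$.

If a machine of $S$ has exactly two batches, their sizes add up to more than $(D-s)+D/2$ by (F2). So one of them exceeds $D-s$, or both exceed $D/2$. Every machine of $S$ thus contributes at least $3$, and the left side of (7) exceeds $3m$.

On the other hand, each machine of $A$ contributes at most $3$ to the right side:

- *One batch.* It contributes at most $1+1+1$ if it is short, and at most $\frac32+\frac12+1$ if it is long.
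- *Two batches.* No job exceeds $D-s$, and only the larger batch can contain jobs exceeding $D/2$. Two short batches contribute at most $2+1$. A long and a short batch contribute at most $\frac52+\frac12$. Two long batches force $D>2$, so $g$ vanishes on their jobs and they contribute $3$.
- *Three batches.* All sizes are below $D-2s\le\min\{1,D/2\}$, so the contribution is $3$.

Four batches do not fit, since $D<4s$. This contradicts (7).

**Case 2.3: $D>1+2s$.** By (F2), every load in $S$ exceeds $3/2+2s>2L$. So the least number $r$ of batches on a machine of $S$ is at least $3$, and
$$N_x(B)>3m. \tag{8}$$

Suppose first that $x>1$. Then $\beta>rm$. By (5), some machine of $A$ contributes at least $2r+1$ to $2\alpha+\alpha'$. Long sizes exceed $1$ and short sizes exceed $1/2$, so $D>r+1/2$ and $U>2r$. But $U<(r+1)L<3(r+1)/2\le2r$, a contradiction. Hence $x\le1$.

Apply (7) with $\theta=2/3$ and $g(\ell)=\max\{0,\ell-\frac23c(\ell)\}$. The left side is at least $\ell(B)$. On the right side, a short batch of size $\ell\in(1/2,1]$ contributes at most $\max\{2/3,\,2\ell-2/3\}$. A long batch of size $\ell\in(1,3/2)$ contributes at most $\ell+\max\{\ell-1,\,1/3\}$. Both bounds are at most $4\ell/3$.

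Thus $\ell(B)\le4mD/3$, which implies $U-x<4D/3$, that is,
$$x>\frac{2D}3-s .$$
Since $x\le1$ and $1/2<s<1$, we obtain $3s<D<3(1+s)/2<\min\{3,5s\}$.

Let a machine of $A$ hold $q$ batches, $u$ of which have size at least $x$. Then $q+u\le4$:

- if $u\ge2$, then $q=2$, because $2x+s>4D/3-s>D$;
- if $u=1$, then $q\le3$, because $x+3s>2D/3+2s>D$;
- if $u=0$, then $q\le4$, because $5s>D$.

Therefore $\alpha+\alpha'+N_x(A)\le4m$. Also $\alpha\le2m$, because $D<3$. By (6) and $\beta\ge\alpha/2$,
$$N_x(B)\le\beta+\beta'\le\alpha+\alpha'+\frac\alpha4 .$$
Adding two thirds of this inequality to one third of (4) gives
$$N_x(B)\le\frac23\left(\alpha+\alpha'+N_x(A)+\frac\alpha4\right)\le3m,$$
contradicting (8).

**Case 3: $s\ge1$.** All jobs are long, so $B$ has the minimum number of batches. Put $q=\lceil\beta/m\rceil$. Some machine of $S$ has at most $q-1$ batches, so $q\ge2$ and $U<qL$. Some machine of $A$ has at least $q$ batches, so $U>(2q-1)s$. This is impossible, because
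$$(2q-1)s-qL=\left(\frac{3q}2-1\right)s-q\ge\frac q2-1\ge0 .$$

In all cases, LPT keeps every load within $U$. Its makespan is therefore at most $U-s=2\,OPT_m$. ∎

## 5. Conclusion

We have determined the worst-case cost of forming batches before the number of machines is known in two settings. It is exactly $\sqrt[3]{4}$ for unbounded capacity without setup times. It is exactly $2$ for capacity two with arbitrary setup times, where a single weighted matching attains it.

Two cases remain open. For a fixed capacity $b\ge2$ without setup times, we only know that the constant lies between $\sqrt2$ and $\sqrt[3]{4}$, and that it tends to $\sqrt[3]{4}$ as $b$ grows. For $b\ge3$ with setup times, Lemma 2 gives the lower bound $2$, and we have not determined the exact value.
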